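\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}\newtheorem{rem}{Remark}
\theoremstyle{definition}\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Minimax Derivative-Free Estimation of the Score and Observed Information in Mixing State-Space Models with Heavy-Tailed Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doucet, Jacob and Rubenthaler \cite{DJR} estimate the score and the observed information from $n$ simulated likelihoods, with mean squared errors of order $n^{-2/3}$ and $n^{-1/2}$ under moment conditions. They also argue that their estimators are robust to very noisy importance weights. We determine how much robustness is possible. We work with state-space models that have a parameter of fixed dimension and a transition that can only be simulated. The log transition density and its first $\beta$ parameter derivatives are uniformly bounded, but the weights need only be integrable. When the observation density is free of the parameter, we find the minimax error, up to constants, for every number of simulator calls, every number of observations and every sequence of weight laws. One estimator attains it without knowing these laws. In particular, for $\beta=3$ the score can be estimated at rate $n^{-2/3}$ if and only if the weights lie in the Lorentz space $L_{3/2,1}$. For $\beta=4$ the observed information can be estimated at rate $n^{-1/2}$ if and only if they lie in $L_{4/3,1}$. Finite variance is therefore unnecessary. For Pareto weights with tail index in $(1,2)$, the estimators of \cite{DJR} are polynomially slower than the optimum, whatever their perturbation scale. We also disprove the conjecture of \cite{DJR} that their variance bound holds uniformly in the number of draws.
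\end{abstract}

\section{Introduction}

Let $\ell(\theta)$ be the log-likelihood of observations $y_1,\dots,y_T$ under a state-space model. We want the score $\nabla\ell(\theta^\star)$ and the observed information $-\nabla^2\ell(\theta^\star)$ at a given point. The observation density can be evaluated, but the latent transition is available only through a simulator, so the Fisher and Louis identities cannot be applied.

Ionides et al.\ \cite{I06,I11} approximate the score in this situation by perturbing the parameter and measuring the shift of its posterior mean. Doucet, Jacob and Rubenthaler \cite{DJR} extend the idea to the observed information and analyze the resulting \emph{shift estimators}. Their error for the score is governed by the relative variance $\upsilon$ of the importance weights. They emphasize two robustness properties. The variance of the score estimator stays bounded as $\upsilon\to\infty$ \cite[Section 3.5]{DJR}. Moreover, with independent latent variables, an outlier with $\upsilon=\infty$ spoils only its own term \cite[Section 4.2]{DJR}. These properties limit the damage done by noisy weights. They leave open how much of that damage is unavoidable.

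The lower bounds that we know of concern noise of bounded variance. Lam, Li and Zhang \cite{LLZ} show that $n^{-2/3}$ is then the minimax rate for a black-box gradient; see \cite{PT,ALT} for related bounds in optimization. Heavy tails are allowed in \cite{ElB}, through a condition on pathwise gradients, and particle score estimators for differentiable simulators are studied in \cite{Tan}. Pathwise gradients need not exist here. For the estimation of an integral, the sample size required by importance sampling is identified in \cite{CD}, and truncation of the weights is studied in \cite{I08,Or}. We know of no result that gives the optimal error for likelihood derivatives as a function of the weight law, even for one observation.

Section \ref{sec:minimax} gives such a result for strongly mixing models. The minimax error is a sum of explicit integrals of the quantile functions of the weights. It shows that the critical moment has order $3/2$ for the score and $4/3$ for the observed information, under three and four bounded derivatives respectively. Section \ref{sec:estimator} constructs an optimal estimator. It cuts the weights into layers and uses a larger perturbation for rarer layers. Section \ref{sec:shift} shows that the shift estimators do not attain the optimum and settles the conjecture made in \cite{DJR}. The proofs are collected in the appendix.

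\section{Minimax error of derivative-free estimators}\label{sec:minimax}

\subsection{Notation and assumptions}

We take $\theta$ scalar and $\theta^\star=0$; vector parameters are treated in Remark \ref{rem:d}. Fix integers $1\le k<\beta$ and a constant $A>0$. The target is $\ell^{(k)}(0)$. Put
\[
r=\frac{\beta-k}{2\beta}\in\Bigl(0,\frac12\Bigr),\qquad p=\frac1{1-r}.
\]
The rates of \cite{DJR} correspond to $\beta=k+2$. Then $(r,p)=(1/3,3/2)$ for the score and $(r,p)=(1/4,4/3)$ for the observed information. For a $\beta$ times continuously differentiable function of $\theta$, write
\[
\|\varphi\|=\max_{0\le i\le\beta}\ \sup_{|\theta|\le1}|\varphi^{(i)}(\theta)|.
\]
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $A$ and $\beta$.

The latent chain lives on a standard Borel space $\mathcal X$ and starts from a known point $X_0=x_0$. It has transition density $f_\theta(x,x')$ with respect to a probability measure $\mu$. The observations are fixed and arbitrary, and
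\[
\ell(\theta)=\log\E_\theta\Bigl[\prod_{t=1}^T g(y_t\mid X_t;\theta)\Bigr].
\]
We use two assumptions.
\begin{itemize}
\item \textbf{A1}. For all $x,x'$, the function $\theta\mapsto\log f_\theta(x,x')$ has norm at most $A$.
\item \textbf{A2}. We have $g(y_t\mid x;\theta)=g_t(x)e^{\lambda_t(x,\theta)}$ with $0<\mu(g_t)<\infty$, $\lambda_t(x,0)=0$ and $\|\lambda_t(x,\cdot)\|\le\sigma$, for some $\sigma\in[0,A]$. We set $\lambda_t=0$ where $g_t=0$.
\end{itemize}
Assumption \textbf{A1} combines smoothness with the usual strong mixing condition. Assumption \textbf{A2} lets $g_t$ vanish, be unbounded or have infinite variance. The case $\sigma=0$ is that of an observation density free of $\theta$.

A \emph{call} at $(x,\theta)$ returns a fresh draw from $f_\theta(x,x')\mu(dx')$. An \emph{estimator} is any randomized procedure that chooses its calls adaptively and returns a number. It knows $A$, $\beta$ and $\sigma$, and it can evaluate $g$. It is not given $f$ or $\mu$. Its cost is the number of calls.

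The \emph{weight law} $P_t$ is the law of $W_t=g_t(X)/\mu(g_t)$ for $X\sim\mu$. For a law $P$ on $[0,\infty)$ with mean one, let $Q$ be a nonincreasing function on $(0,1)$ such that $Q(U)\sim P$ when $U$ is uniform. Put $D(u)=Q(u)-Q(1-u)$ for $u\le1/2$ and $D(u)=0$ for $u>1/2$. Define
\begin{equation}\label{eq:eps}
\eps_n(P)=\int_0^{1/2}D(u)\min\{1,(nu)^{-r}\}\,du,\qquad \Gamma(u)=\int_0^uD(v)\,dv .
\end{equation}
The function $\Gamma$ is concave. We write $Q_t,D_t,\Gamma_t$ when $P=P_t$. The analogue of $\eps_n$ with $r=1/2$ describes the Kantorovich distance between a law and its empirical measure \cite{BL}.

\subsection{Matching upper and lower bounds}

\begin{thm}\label{thm:main}
Let $n,T\ge1$.

\textup{(a)} There is an estimator $\widehat S$ making at most $n$ calls such that, in every model satisfying \textbf{A1-A2},
\[
\Bigl(\E\bigl|\widehat S-\ell^{(k)}(0)\bigr|^2\Bigr)^{1/2}\le C\Bigl\{\sum_{t=1}^T\eps_n(P_t)+\sigma Tn^{-r}\Bigr\}.
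\]

\textup{(b)} Let $P_1,\dots,P_T$ be any laws on $[0,\infty)$ with mean one. There are two models with these weight laws, satisfying \textbf{A1-A2} with $\sigma=0$ and differing only in $f$, such that every estimator making at most $n$ calls satisfies, in one of them,
\[
\PP\Bigl(\bigl|\widehat S-\ell^{(k)}(0)\bigr|\ge c\sum_{t=1}^T\eps_n(P_t)\Bigr)\ge\frac14 .
\]
\end{thm}

For $\sigma=0$, the minimax root mean squared error over the models with given weight laws is thus of exact order $\sum_t\eps_n(P_t)$. Since
\begin{equation}\label{eq:floor}
\eps_n(P_t)\ge n^{-r}\Gamma_t(1/2)=n^{-r}\E|W_t-Q_t(1/2)|\ge\tfrac12n^{-r}\E|W_t-1|,
\end{equation}
the same holds for $\sigma>0$ when the observations are informative on average, in the sense that $T^{-1}\sum_t\E|W_t-1|\ge c\sigma$.

Each observation enters the bound with the whole budget $n$, although only $n/T$ calls are available per observation. The estimator is not told which observations are difficult.

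\begin{rem}\label{rem:d}
Let $\theta\in\mathbb R^d$, with \textbf{A1-A2} holding along each line through the origin. Divide the budget among the directions $e_i$ and $(e_i+e_j)/\sqrt2$, where $(e_i)$ is the standard basis, and use polarization. Part (a) then covers the score vector and the observed information matrix, with $C$ depending also on $d$. Part (b) applies to a single coordinate.
\end{rem}

\begin{rem}
Taking $T=1$, $\mathcal X=[0,\infty)$ and $g_1(x)=x$ gives the black-box setting of \cite[Section 3]{DJR}, where a call returns an unbiased estimate of the likelihood. Assumption \textbf{A1} then requires the law of this estimate, and not only its mean, to be smooth in $\theta$.
\end{rem}

\subsection{Effect of the tails of the weights}

As $n\to\infty$, $n^r\eps_n(P)$ increases to $\int_0^{1/2}D(u)u^{-r}du$. This limit is finite exactly when $\int_0^1Q(u)u^{-r}du=p\int_0^\infty\PP(W>w)^{1/p}dw$ is finite, where $W\sim P$. Theorem \ref{thm:main} therefore gives the following criterion.

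\begin{cor}
Fix $P_1,\dots,P_T$. Over the models satisfying \textbf{A1-A2} with these weight laws, the minimax mean squared error is $O(n^{-2r})$ if and only if every $W_t$ lies in the Lorentz space $L_{p,1}$, that is,
\[
\int_0^\infty\PP(W_t>w)^{1/p}\,dw<\infty .
\]
\end{cor}

Any moment of order greater than $p$ is sufficient, and the moment of order $p$ is necessary. For heavier tails, one may ask whether derivatives of $f$ would help. The next bound covers the Fisher and Louis identities evaluated along the particles of a bootstrap filter.

\begin{prop}\label{prop:deriv}
Suppose that a call returning $X'$ also reveals the function $(x,\theta)\mapsto f_\theta(x,X')$. Then Theorem \ref{thm:main}\textup{(b)} holds with $\Gamma_t(1/n)$ in place of $\eps_n(P_t)$.
\end{prop}

\begin{example}[Pareto weights]\label{ex:pareto}
Let $Q(u)=su^{s-1}$, with $s=1-1/\nu$ and tail index $\nu\in(1,2)$. This law arises when $\mu$ is uniform on a circle and the observation noise has density proportional to $|z|^{-1/\nu}$. Its variance is infinite. For $n\ge2$, with constants depending also on $\nu$,
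\[
\eps_n(P)\asymp
\begin{cases}
n^{-r},&\nu>p,\\
n^{-r}\log n,&\nu=p,\\
n^{-s},&\nu<p,
\end{cases}
\qquad\qquad \Gamma(1/n)\asymp n^{-s}.
\]
For $\nu>p$ the rate is the same as for bounded weights. For $\nu<p$ it is the same as with the derivative information of Proposition \ref{prop:deriv}.
\end{example}

\begin{example}[Log-normal weights]
Let $W=\exp(\varsigma Z-\varsigma^2/2)$, with $Z$ standard normal and $\varsigma\ge1$. The relative variance satisfies $1+\upsilon=e^{\varsigma^2}$. If $\bar\Phi$ is the normal tail function, then
\[
\int_0^1Q(u)u^{-r}du=\E\,\bar\Phi(Z+\varsigma)^{-r}\le C\varsigma^re^{rp\varsigma^2/2},
\qquad\text{so}\qquad
\eps_n(P)\le C\Bigl(\frac{\varsigma(1+\upsilon)^{p/2}}n\Bigr)^r .
\]
For the score with $\beta=3$, the factor $1+\upsilon$ that divides the sample size in \cite[Lemma 3]{DJR} is replaced by $\varsigma(1+\upsilon)^{3/4}$. There is thus a gain even when all moments are finite.
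\end{example}

\begin{example}[Outliers]
Let $W_t$ equal $1+\upsilon_t$ with probability $1/(1+\upsilon_t)$ and zero otherwise, where $\upsilon_t\ge1$ is its variance. The minimax root mean squared error is of order $\sum_t\min\{1,(\upsilon_t/n)^r\}$. An outlier adds at most a constant, even though the latent states are dependent. Its contribution is small once $n\gg\upsilon_t$, however long the series is.
\end{example}

\section{A layered estimator}\label{sec:estimator}

A rare layer of the weights is seen by few draws and calls for a large perturbation, as do the tails in variable-bandwidth density estimation \cite{Ab}. Under \textbf{A1}, the resulting bias is proportional to the mass of that layer alone. We exploit this by writing the log-likelihood as a sum over times, layers and lags, and differentiating each term at its own scale.

In this section $n=40\cdot2^J$ with $J\ge2$, we allow $Cn$ calls, and $\mu$ is the law of a call at $(x_0,0)$. Appendix \ref{app:upper} shows that these conventions lose nothing.

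\subsection{Layers of the weights}

Draw a pilot sample of size $n-1$ from $\mu$, to be used for all $t$. Fix $t$, and let $w_1\ge\dots\ge w_{n-1}$ be the values of $g_t$ on this sample. For $1\le j\le J$ put
\[
m_j=n2^{-j},\qquad I_j=[w_{n-m_j},w_{m_j}],\qquad b_j=2^{-j}|I_j|,\qquad b=w_{n/2}+\sum_{j=2}^Jb_j .
\]
The intervals $I_j$ increase, starting from the single point $w_{n/2}$. Let $g_t^{[j]}(x)$ be the point of $I_j$ nearest to $g_t(x)$. Define $G_{t,0}\equiv1$ and
\[
G_{t,j}(x,\theta)=\frac1b\Bigl(g_t^{[j]}(x)+\sum_{i=j+1}^Jb_i\Bigr)e^{\lambda_t(x,\theta)},\qquad 1\le j\le J .
\]
Set $a_{t,1}=\sigma$ and $a_{t,j}=b_j/b$ for $j\ge2$. If $b=0$, take instead $G_{t,j}=e^{\lambda_t}$ for $j\ge1$ and $a_{t,j}=0$ for $j\ge2$. Let $\bar g_t$ and $\bar G_t$ be $g_t$ and $G_{t,J}(\cdot,0)$ divided by their $\mu$-integrals.

\begin{lem}\label{lem:layers}
There are random variables $\xi_t\ge1$, determined by the pilot sample and auxiliary randomization, with $\E\xi_t^{36}\le C$ and the following properties. For $1\le j\le J$, $x\in\mathcal X$ and $|\theta|\le1$,
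\begin{gather}
G_{t,j}(x,\theta)\le C2^j,\qquad c/\xi_t\le\mu(G_{t,j}(\cdot,\theta))\le C\xi_t,\label{eq:L1}\\
\|(G_{t,j}-G_{t,j-1})(x,\cdot)\|\le C2^ja_{t,j},\qquad
\int\|(G_{t,j}-G_{t,j-1})(x,\cdot)\|\,\mu(dx)\le C\xi_ta_{t,j}.\label{eq:L2}
\end{gather}
Moreover,
\begin{equation}\label{eq:L3}
\sum_{j=2}^Ja_{t,j}m_j^{-r}+\mu|\bar g_t-\bar G_t|\le C\xi_t^2\eps_n(P_t).
\end{equation}
\end{lem}

The $\xi_t$ are used only in the analysis. We write $\E'$ and $\PP'$ for expectation and probability given the pilot sample and the $\xi_t$.

\subsection{Decomposition of the log-likelihood}

Call $H\ge0$ a \emph{potential} if $H(x,\theta)=H(x,0)e^{\lambda(x,\theta)}$ with $\|\lambda(x,\cdot)\|\le A$ and $0<\mu(H(\cdot,0))<\infty$. Fix a time $t$ and potentials $H_s$ for $s\ne t$. As in fixed-lag smoothing \cite{Ol,DJR}, consider the windows $\mathcal T_l=\{1\le s\le T:|s-t|\le l\}$, $l\ge0$. Put
\[
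\Lambda_l(H)=\E_\theta\Bigl[H(X_t,\theta)\prod_{s\in\mathcal T_l\setminus\{t\}}H_s(X_s,\theta)\Bigr],
\]
where the chain is started from $x_0$ just before the window. For two potentials $H,H'$, let
\[
\Delta_l=\log\Lambda_l(H)-\log\Lambda_l(H'),\qquad\Delta_{-1}=0 .
\]
These are functions of $\theta$. The function $\Delta_T$ is the change in the full log-likelihood when $H$ replaces $H'$ at time $t$.

\begin{lem}\label{lem:stab}
Under \textbf{A1}, there is $\rho\in(0,1)$, depending only on $A$ and $\beta$, such that for all potentials and all $l\ge0$,
\[
\|\Delta_l-\Delta_{l-1}\|\le C\rho^l\,
\frac{\int\|(H-H')(x,\cdot)\|\,\mu(dx)}{\min\{\mu(H(\cdot,0)),\mu(H'(\cdot,0))\}} .
\]
\end{lem}

With the potentials $G_{t,0}$ the log-likelihood is zero. For $j=1,\dots,J$ in turn, raise the potentials from level $j-1$ to level $j$, in the order $t=1,\dots,T$. At step $(t,j)$ we have $H=G_{t,j}$ and $H'=G_{t,j-1}$, while $H_s=G_{s,j}$ for $s<t$ and $H_s=G_{s,j-1}$ for $s>t$. For $\alpha=(t,j,l)$ with $0\le l\le T$, let $F_\alpha$ be the corresponding difference $\Delta_l-\Delta_{l-1}$. By Lemmas \ref{lem:layers} and \ref{lem:stab}, the log-likelihood $\tilde\ell$ with potentials $G_{t,J}$ satisfies
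\begin{equation}\label{eq:decomp}
\tilde\ell=\sum_\alpha F_\alpha,\qquad\|F_\alpha\|\le C\xi_t^2a_{t,j}\rho^l .
\end{equation}
The terms with $a_{t,j}=0$ vanish and are discarded.

\subsection{Particle estimates and allocation of the budget}

For $\alpha=(t,j,l)$ put
\[
e_\alpha=a_{t,j}\,m_j^{-r}\,(l+1)^r\rho^{(1-2r)l},\qquad \Xi_{t,l}=\sum_{s\in\mathcal T_l}\xi_s .
\]

\begin{lem}\label{lem:term}
For every $\alpha$ and $B>0$ there is an estimate $\widehat F_\alpha(B)$, using at most $CB$ calls and equal to zero if $B<1$, such that
\[
\Bigl(\E'\bigl|\widehat F_\alpha(B)-F_\alpha^{(k)}(0)\bigr|^2\Bigr)^{1/2}\le C\,\Xi_{t,l}^8\,(n/B)^r\,e_\alpha .
\]
\end{lem}

The estimate is a finite difference of bootstrap filter outputs, and is specified in Appendix \ref{app:term}. Its step grows with both the layer $j$ and the lag $l$.

We cannot give the budget $n$ to every term. We instead combine multilevel Monte Carlo \cite{Gi,RG} with random subsampling of the terms, as is done for large portfolios in \cite{GH}. Let $\bar e=\sum_\alpha e_\alpha$ and $\pi_\alpha=e_\alpha/\bar e$; both are computed from the pilot sample. For each integer $0\le q\le\log_2n$, draw $\alpha\sim\pi$ and set
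\[
Y_q=\pi_\alpha^{-1}\bigl\{\widehat F_\alpha(n2^{-q})-\widehat F_\alpha(n2^{-q-1})\bigr\}.
\]
Let $\bar Y_q$ be the average of $\lceil2^{(r+1/2)q}\rceil$ copies of $Y_q$. All copies, at all levels, are independent given the pilot sample. The estimator of Theorem \ref{thm:main}(a) is
\begin{equation}\label{eq:S}
\widehat S=\sum_q\bar Y_q ,
\end{equation}
with $\widehat S=0$ if $\bar e=0$.

\section{Comparison with the shift estimators}\label{sec:shift}

Let $Z_1,\dots,Z_n$ be independent standard normal variables. Let $\omega_i$ be proportional to an unbiased estimate of the likelihood at $\tau Z_i$, with $\sum_i\omega_i=1$. The Monte Carlo shift estimators of \cite{DJR} are
\[
S^{(1)}_{n,\tau}=\tau^{-1}\sum_i\omega_iZ_i,\qquad
S^{(2)}_{n,\tau}=\tau^{-2}\Bigl\{\sum_i\omega_iZ_i^2-\Bigl(\sum_i\omega_iZ_i\Bigr)^2-1\Bigr\}.
\]
For $T=1$ and $\sigma=0$, the likelihood estimate is $g_1(X^i)$, where $X^i$ is the result of a call at $(x_0,\tau Z_i)$.

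\begin{prop}\label{prop:shift}
Let $k\in\{1,2\}$, $\beta=k+2$ and $T=1$, and take the Pareto law of Example \ref{ex:pareto}. There are two models with this weight law, satisfying \textbf{A1-A2} with $\sigma=0$, and a constant $c=c(A,\nu)>0$, with the following property. For all large $n$ and every $\tau>0$, in one of the two models,
\[
\PP\bigl(|S^{(k)}_{n,\tau}-\ell^{(k)}(0)|\ge c\,n^{-2rs}\bigr)\ge\tfrac12 .
\]
\end{prop}

The optimal exponent is $\min(r,s)$, which is strictly larger than $2rs$. For $\nu=8/5$, for instance, the minimax mean squared errors are still of order $n^{-2/3}$ and $n^{-1/2}$. The worst-case errors of the shift estimators are at least of order $n^{-1/2}$ and $n^{-3/8}$.

Lemma 8 of \cite{DJR} bounds the variance of $S^{(1)}_{n,\tau}$ by a constant times $\tau^{-4}$, for any unbiased likelihood estimator with constant relative variance $\upsilon$. The constant is free of $\upsilon$, and the authors conjecture that it can also be made free of $n$. The next result shows that it cannot. It is stated under the hypotheses of that lemma, so \textbf{A1} is not imposed.

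\begin{prop}\label{prop:conj}
Fix $n$ and $\tau$, and let the likelihood be constant. The supremum of the variance of $S^{(1)}_{n,\tau}$, over all positive unbiased likelihood estimators whose relative variance is finite and constant in $\theta$, equals $\tau^{-2}\E\max_{i\le n}Z_i^2$. This is equivalent to $2\tau^{-2}\log n$ as $n\to\infty$.
\end{prop}

\section{Discussion}

Theorem \ref{thm:main} identifies the functional of the weights that governs derivative-free estimation under \textbf{A1-A2}. With three or four bounded derivatives and nonconstant weights, the rates of \cite{DJR} cannot be improved in the worst case. Their dependence on the weights can be, and the rates themselves survive exactly down to $L_{3/2,1}$ and $L_{4/3,1}$.

The result has several limits. Assumption \textbf{A1} excludes linear Gaussian dynamics on an unbounded space. Calls return fresh draws, so common random numbers are not covered. Only calls are counted, and the pilot stage also evaluates the observation density about $nT$ times. Finally, the estimator was designed for the proof. Its constants are large, and we make no claim about its practical performance.

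\appendix

\section{Proofs for the layered estimator}

\subsection{Layers of the weights (Lemma \ref{lem:layers})}

\begin{proof}
Drop the index $t$. The construction is invariant under scaling of $g$, so assume $\mu(g)=1$. After auxiliary randomization, $w_i=Q(U_i)$, where $U_1<\dots<U_{n-1}$ are uniform order statistics. Let $\xi\ge1$ be the least number such that
\[
U_{m_j},\ 1-U_{n-m_j}\in[2^{-j}/\xi,\ \xi2^{-j}]\qquad\text{for all }1\le j\le J .
\]
The two variables on the left have the same law. A union bound and the exponential Markov inequality for the binomial law give
\[
\PP(U_{m_j}<2^{-j}/z)\le(e/z)^{m_j},\qquad
\PP(U_{m_j}>z2^{-j})\le e^{m_j(1-z/2)} .
\]
The $m_j$ are distinct integers, all at least $40$. Hence $\PP(\xi>z)\le Cz^{-40}$ for $z\ge6$, and $\E\xi^{36}\le C$.

Write $G_j$ for $G_{t,j}(\cdot,0)$, so that $G_1\equiv1$. We claim that
\begin{equation}\label{eq:zero}
G_j\le2^j,\qquad\frac1{4\xi}\le\mu(G_j)\le6\xi,\qquad
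|G_j-G_{j-1}|\le2^{j+1}a_j,\qquad\mu|G_j-G_{j-1}|\le5\xi a_j,
\end{equation}
the last two for $j\ge2$. Since $\|e^{\lambda}\|\le C$ and $\|e^\lambda-1\|\le C\sigma$, this implies \eqref{eq:L1} and \eqref{eq:L2}.

The claim is trivial if $b=0$, so let $b>0$. The first bound follows from $g^{[j]}\le w_{n/2}+2^jb_j$. Next,
\[
b(G_j-G_{j-1})=g^{[j]}-g^{[j-1]}-b_j .
\]
The function $|g^{[j]}-g^{[j-1]}|$ is at most $2^jb_j$. It vanishes outside $\{g\notin I_{j-1}\}$, a set of measure at most $4\xi2^{-j}$. This gives the last two bounds. Summing them gives $\mu(G_j)\le1+5\xi$, because $\sum_{j\ge2}a_j\le1$. Finally, $Q\ge w_{m_i}$ on $(2^{-i-1}/\xi,2^{-i}/\xi]$, and $g^{[j]}\ge\min(g,w_{m_j})$. Therefore
\[
\mu(g^{[j]})\ge\frac1{2\xi}\sum_{i=1}^j2^{-i}w_{m_i}\ge\frac1{4\xi}\Bigl(w_{n/2}+\sum_{i=2}^jb_i\Bigr),
\]
which completes \eqref{eq:zero}.

We turn to \eqref{eq:L3}. Using $D(u)\le\Gamma(u)/u$ and the concavity of $\Gamma$,
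\[
b_j\le2^{-j}D(2^{-j}/\xi)\le\xi\Gamma(2^{-j}),\qquad
|w_{n/2}-Q(1/2)|\le D\bigl(1/(2\xi)\bigr)\le\xi2^J\Gamma(2^{-J}).
\]
Let $\delta=\mu|g-g^{[J]}|$. It is at most the integral of $|Q-w_{n/2}|$ over the points of $(0,1)$ within $\xi2^{-J}$ of an endpoint. Hence
\[
\delta\le\Gamma(\xi2^{-J})+2\xi2^{-J}|w_{n/2}-Q(1/2)|\le3\xi^2\Gamma(2^{-J}).
\]
Summing a geometric series gives
\[
\sum_{j=1}^J\Gamma(2^{-j})m_j^{-r}=\int_0^{1/2}D(u)\sum_{j\le J:\,m_j\ge nu}m_j^{-r}\,du\le C\eps_n(P).
\]
As $m_J=40$, it follows that $\delta\le C\xi^2\eps_n(P)$. We also have $\mu|\bar g-\bar G|\le2\delta$; this includes the case $b=0$, where $\delta=1$.

If $\delta\le1/2$, then $1/2\le\mu(g^{[J]})=b\mu(G_J)\le6\xi b$. Thus $a_j\le12\xi^2\Gamma(2^{-j})$ for $j\ge2$, and \eqref{eq:L3} follows from the last display. If $\delta>1/2$, then $\sum_{j\ge2}a_j\le1<2\delta$, and \eqref{eq:L3} follows again.
\end{proof}

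\subsection{Stability with arbitrary potentials (Lemma \ref{lem:stab})}

We use Birkhoff's contraction theorem \cite{Bi}, a standard tool for filter stability \cite{AZ}, in the following form. Let $\kappa(x,x')$ take values in $[e^{-A'},e^{A'}]$, and let $\eta$ be a finite nonzero measure. On positive functions bounded away from zero and infinity, the map $\varphi\mapsto\int\varphi(x)\kappa(x,\cdot)\eta(dx)$ contracts the distance $\operatorname{osc}\log(\varphi/\varphi')$ by the factor $\tanh A'$. Here $\operatorname{osc}=\sup-\inf$.

\begin{proof}
Consider the probability density on $\mathcal X^{\mathcal T_l}$ proportional to
\[
\prod_{s\in\mathcal T_l}f_\theta(x_{s-1},x_s)\prod_{s\in\mathcal T_l\setminus\{t\}}H_s(x_s,\theta),
\]
where the state preceding the window is $x_0$. Let $q_l(x,\theta)$ be its marginal density at time $t$. Then $\Lambda_l(H)=\Lambda_l(1)\mu(q_lH)$. We first show that, uniformly in $x$,
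\begin{equation}\label{eq:q}
q_l\ge c,\qquad\|q_l(x,\cdot)\|\le C,\qquad\|(q_l-q_{l-1})(x,\cdot)\|\le C\rho^l\quad(l\ge1).
\end{equation}

Fix $\theta_0\in[-1,1]$. Replace $\log f_\theta$ and the exponents $\lambda$ of the $H_s$ by their Taylor polynomials of degree $\beta$ at $\theta_0$. This does not change the derivatives of $q_l$ at $\theta_0$ up to order $\beta$. For $|\theta-\theta_0|\le1$, the polynomials and all their derivatives are bounded by $A'=eA$. The modified $f$ need not integrate to one, and we do not use that it does.

The marginal $q_l$ is proportional to the product of a forward function and a backward function. The logarithm of each has oscillation at most $2A'$, so $e^{-4A'}\le q_l\le e^{4A'}$. The forward functions for $l$ and $l-1$ either coincide, or arise by applying the same $l-1$ operators of Birkhoff's form to two functions at distance at most $4A'$. The potentials enter these operators only through $\eta$. The same holds for the backward functions. Since both marginals integrate to one,
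\[
|q_l-q_{l-1}|\le C\rho_0^l,\qquad\rho_0=\tanh A' .
\]

The unnormalized marginal and its integral are both positive mixtures of exponentials. The exponents have derivatives bounded by $C(l+1)$. The quotient rule therefore gives $|\partial_\theta^iq_l|\le C(l+1)^i$ for $i\le\beta+1$. Taylor's formula yields the interpolation inequality
\[
|\varphi^{(i)}(\theta_0)|\le C\bigl(z^{-i}\sup|\varphi|+z^{\beta+1-i}\sup|\varphi^{(\beta+1)}|\bigr),\qquad i\le\beta,\quad0<z\le1,
\]
with suprema over $|\theta-\theta_0|\le1$. Apply it to $\varphi=q_l-q_{l-1}$ with $z=\rho_0^{l/(\beta+1)}$. This proves the last bound in \eqref{eq:q} with $\rho=\rho_0^{1/(\beta+2)}$. Summing over $l$ proves the second.

Now let $H^v=vH+(1-v)H'$. Then
\[
\Delta_l=\int_0^1\frac{\mu(q_l(H-H'))}{\mu(q_lH^v)}\,dv .
\]
Divide the numerator and the denominator by $\mu(H^v(\cdot,0))$, and let $\delta$ be the fraction in the statement of the lemma. By \eqref{eq:q}, the denominator is at least $c$ and has norm at most $C$. It changes by at most $C\rho^l$ in norm between $l-1$ and $l$. The numerator has norm at most $C\delta$ and changes by at most $C\rho^l\delta$. The quotient rule concludes the proof, including for $l=0$.
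\end{proof}

\subsection{Estimation of one term (Lemma \ref{lem:term})}\label{app:term}

\begin{proof}
\emph{Step 1: variance of a bootstrap filter.} The following bound is of the type proved in \cite{CDG}. We include the argument because our potentials have no pointwise lower bound.

Fix $\theta$, and number the times in a window from $1$. Take functions $0\le\Psi_s\le v_s\mu(\Psi_s)$ with $\mu(\Psi_s)>0$. Run a bootstrap filter with these weights, $M$ particles $X_s^i$ and multinomial resampling. Put
\[
L_m=\E_\theta\prod_{s\le m}\Psi_s(X_s),\qquad
\widehat L_m=\prod_{s\le m}\frac1M\sum_i\Psi_s(X_s^i),
\]
with $\widehat L_m=0$ after extinction. For fixed $m$, let
\[
\varphi_s(x)=\Psi_s(x)\,\E_\theta\Bigl[\prod_{s<s'\le m}\Psi_{s'}(X_{s'})\Bigm|X_s=x\Bigr].
\]
The sequence $\widehat L_{s-1}M^{-1}\sum_i\varphi_s(X^i_s)$, $1\le s\le m$, is a martingale with mean $L_m$ and final value $\widehat L_m$. By \textbf{A1}, its $s$-th increment has conditional variance at most $e^A\widehat L_{s-1}^2\mu(\varphi_s^2)/M$. Also $\varphi_s\le e^{2A}v_s\mu(\varphi_s)$ and $L_m\ge e^{-A}L_{s-1}\mu(\varphi_s)$. Hence $V_m=\E(\widehat L_m/L_m)^2$ satisfies $V_m\le1+e^{5A}M^{-1}\sum_{s\le m}v_sV_{s-1}$. By induction,
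\begin{equation}\label{eq:pf}
\E(\widehat L_m/L_m-1)^2\le\exp\Bigl(e^{5A}M^{-1}\sum_{s\le m}v_s\Bigr)-1 .
\end{equation}

\emph{Step 2: evaluation of $\Delta_l(\theta)$.} Write $a=a_{t,j}$ and $\Xi=\Xi_{t,l}$, and note that $a\le C$. Let $K\ge1$ be an integer. Put $H^\pm=H'+(H-H')_\pm/a$, where the subscripts denote positive and negative parts. Then
\[
R:=e^{\Delta_l(\theta)}=1+a\,\frac{\Lambda_l(H^+)-\Lambda_l(H^-)}{\Lambda_l(H')} .
\]
Estimate the three values of $\Lambda_l$ by bootstrap filters with $M=2^jK$ particles, and substitute them to obtain $\widehat R$. Set $\log\widehat R=0$ if it is undefined.

By \eqref{eq:L1} and \eqref{eq:L2}, Step 1 applies with $v_s=C2^j\xi_s$. If $K\ge\Xi$, each filter therefore has relative variance at most $C\Xi/K$. If all three relative errors are at most $z\le1/2$, then \eqref{eq:L1}, \eqref{eq:L2} and \eqref{eq:q} give
\[
|\widehat R/R-1|\le4az\,\frac{\Lambda_l(H^+)+\Lambda_l(H^-)}{\Lambda_l(H)}\le C\xi_t^2az .
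\]
Chebyshev's inequality with $z=cx/\xi_t^2$ yields
\begin{equation}\label{eq:tail}
\PP'\bigl(|\log\widehat R-\Delta_l(\theta)|>ax\bigr)\le\frac{\zeta^2}{x^2}\quad(0<x\le1),\qquad\zeta^2=\frac{C\,\Xi^5}K .
\end{equation}
This bound holds trivially when $K<\Xi$.

Let $\widehat\Delta_l$ be the median of five independent copies of $\log\widehat R$, projected onto $[-aK,aK]$. It costs at most $15(2l+1)2^jK$ calls. By \eqref{eq:decomp}, $|\Delta_l(\theta)|\le C_1\xi_t^2a$ for a constant $C_1$. If $K\ge C_1\xi_t^2$, the projection cannot increase the error, and it bounds the error by $2aK$. The median errs by more than $ax$ only if three copies do, so \eqref{eq:tail} gives
\[
a^{-2}\,\E'|\widehat\Delta_l-\Delta_l(\theta)|^2
\le\int_0^12x\min\{1,10(\zeta/x)^6\}\,dx+40K^2\zeta^6\le\frac{C\,\Xi^{15}}K .
\]
If $K<C_1\xi_t^2$, the error is at most $2C_1\xi_t^2a\le C\xi_t^3aK^{-1/2}$. Applying this to $\Delta_l$ and $\Delta_{l-1}$, we can evaluate $F_\alpha(\theta)$ with conditional root mean squared error at most $C\Xi^8aK^{-1/2}$, using $C(l+1)2^jK$ calls.

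\emph{Step 3: differentiation.} Fix distinct nodes $z_1,\dots,z_\beta\in[-1,1]$. Choose coefficients $\gamma_i$ such that $\sum_i\gamma_i\varphi(z_i)=\varphi^{(k)}(0)$ for every polynomial $\varphi$ of degree less than $\beta$. Let $B_\alpha=(l+1)\rho^{-2l}2^j$, so that
\[
(n/B)^re_\alpha=a\rho^l(B_\alpha/B)^r .
\]
If $B<B_\alpha$, set $\widehat F_\alpha(B)=0$; the required bound follows from \eqref{eq:decomp}. Otherwise take
\[
K=\lceil\rho^{-2l}B/B_\alpha\rceil,\qquad h=(B_\alpha/B)^{1/(2\beta)} .
\]
Let $\widehat F_\alpha(B)$ be $h^{-k}\sum_i\gamma_iF_\alpha(hz_i)$, with each value replaced by its estimate from Step 2. The cost is at most $CB$. By Taylor's formula and \eqref{eq:decomp}, the conditional root mean squared error is at most
\[
C\xi_t^2a\rho^lh^{\beta-k}+C\Xi^8ah^{-k}K^{-1/2}\le C\Xi^8a\rho^l(B_\alpha/B)^r .\qedhere
\]
\end{proof}

\subsection{The upper bound (Theorem \ref{thm:main}(a))}\label{app:upper}

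\begin{proof}
First adopt the conventions of Section \ref{sec:estimator}. Since $r<1/2$, the estimator \eqref{eq:S} makes at most $n+C\sum_q2^{(r+1/2)q}n2^{-q}\le C_0n$ calls, for a constant $C_0$.

The conditional means telescope, so $\E'\widehat S=\sum_\alpha\E'\widehat F_\alpha(n)$. Put $\mathcal E=\sum_\alpha\Xi_{t,l}^{16}e_\alpha$, which is at least $\bar e$. Lemma \ref{lem:term} gives
\[
|\E'\widehat S-\tilde\ell^{(k)}(0)|\le C\mathcal E,\qquad
\E'Y_q^2\le C2^{2rq}\sum_\alpha\frac{\Xi_{t,l}^{16}e_\alpha^2}{\pi_\alpha}\le C2^{2rq}\mathcal E^2 .
\]
The conditional variance of $\widehat S$ is thus at most $C\mathcal E^2\sum_q2^{(r-1/2)q}\le C\mathcal E^2$. By \eqref{eq:L3} and $a_{t,1}m_1^{-r}\le2\sigma n^{-r}$,
\[
\mathcal E\le C\sum_{t}\bigl\{\eps_n(P_t)+\sigma n^{-r}\bigr\}\sum_l(l+1)^r\rho^{(1-2r)l}\,\Xi_{t,l}^{18}.
\]
Minkowski's inequality and $\E\xi_s^{36}\le C$ give $(\E\,\Xi_{t,l}^{36})^{1/2}\le C(l+1)^{18}$. No independence between the $\xi_s$ is needed. A second use of Minkowski's inequality gives
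\[
(\E\mathcal E^2)^{1/2}\le C\sum_t\{\eps_n(P_t)+\sigma n^{-r}\}.
\]

It remains to compare $\tilde\ell$ with $\ell$. Scaling a potential by a constant does not change the derivatives of the log-likelihood. Replace $\bar g_te^{\lambda_t}$ by $\bar G_te^{\lambda_t}$ for one $t$ at a time. Lemma \ref{lem:stab} and \eqref{eq:L3} give
\[
|\ell^{(k)}(0)-\tilde\ell^{(k)}(0)|\le C\sum_t\mu|\bar g_t-\bar G_t|\le C\sum_t\xi_t^2\eps_n(P_t).
\]
The $L^2$ norm of the right side is at most $C\sum_t\eps_n(P_t)$. This proves the bound under the conventions, which we now remove.

By Fubini's theorem,
\[
\eps_n(P_t)=\frac1{\mu(g_t)}\int_0^\infty\Omega\bigl(\min\{\mu(g_t>w),\mu(g_t\le w)\}\bigr)\,dw,\qquad
\Omega(v)=\int_0^v\min\{1,(nu)^{-r}\}\,du .
\]
The function $\Omega$ is increasing and concave, with $\Omega(0)=0$. Replacing $\mu$ by $f_0(x_0,\cdot)\mu$ therefore changes $\eps_n(P_t)$ by a factor of at most $e^{2A}$. It preserves \textbf{A1} with $2A$ in place of $A$.

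For a general budget $n$, run the estimator with the largest $n'=40\cdot2^J$, $J\ge2$, such that $C_0n'\le n$. Then $n/n'\le2C_0$ and $\eps_{n'}\le(n/n')^r\eps_n$. If there is no such $n'$, then $n\le C$, and we return zero. In that case, replacing the potentials $\bar g_te^{\lambda_t}$ by $1$ in Lemma \ref{lem:stab} gives $|\ell^{(k)}(0)|\le C\sum_t(\E|W_t-1|+\sigma)$. The bound then follows from \eqref{eq:floor}.
\end{proof}

\section{Proofs of the lower bounds}

\subsection{Derivative-free estimators (Theorem \ref{thm:main}(b))}

We use Le Cam's two-point method \cite{Ts}, with a separate bump width for each quantile of the weights. The effects of the bumps on the target add up, while a call at a given $\theta$ mainly probes those whose width is comparable to $|\theta|$.

\begin{proof}
Let $\mathcal X=(0,1)$, let $\mu$ be Lebesgue measure, and let $g(y_t\mid x;\theta)=Q_t(x)$. This is consistent with a single observation density on $\mathbb R$, since the values of a density at $T$ distinct points can be prescribed freely.

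Let $\psi$ be a smooth function, supported in $[-1,1]$ and equal to $z^k/k!$ near zero. For $u<1/2$ put
\[
h(u)=\min\{1,(nu)^{-1/(2\beta)}\},\qquad
\phi_\theta(u)=\eta\,h(u)^\beta\psi(\theta/h(u)),\qquad\phi_\theta(1-u)=-\phi_\theta(u),
\]
and let $\phi_\theta(1/2)=0$. The two models have $f_\theta\equiv1$ and $f_\theta(x,x')=1+\phi_\theta(x')$. The function $\theta\mapsto\phi_\theta(u)$ has norm at most $\eta\|\psi\|$, so both satisfy \textbf{A1} when the constant $\eta>0$ is small.

In the first model $\ell\equiv0$. In the second the latent states are independent, and $h(u)^{\beta-k}=\min\{1,(nu)^{-r}\}$. For $\theta$ near zero we therefore have
\[
\ell(\theta)=\sum_t\log\Bigl(1+\int_0^{1/2}D_t(u)\phi_\theta(u)\,du\Bigr)
=\sum_t\log\Bigl(1+\eta\,\eps_n(P_t)\frac{\theta^k}{k!}\Bigr).
\]
Hence $\ell^{(k)}(0)=\eta\sum_t\eps_n(P_t)$.

The Kullback--Leibler divergence of one call in the second model from the same call in the first is at most $\int_0^1\phi_\theta^2$. This vanishes at $\theta=0$. For $\theta\ne0$, the substitution $z=\theta(nu)^{1/(2\beta)}$ gives
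\[
\int_0^1\phi_\theta^2
\le2\eta^2\Bigl\{\frac{\sup\psi^2}n+\int_{1/n}^\infty\frac{\psi(\theta(nu)^{1/(2\beta)})^2}{nu}\,du\Bigr\}
\le\frac{2\eta^2}n\Bigl\{\sup\psi^2+2\beta\int_{\mathbb R}\frac{\psi(z)^2}{|z|}\,dz\Bigr\}.
\]
The last integral is finite because $k\ge1$. By the chain rule, the divergence between the laws of the whole transcript of an adaptive estimator is at most $C\eta^2$. Choose $\eta$ so that this is at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$.

Every test between the two models thus errs with probability at least $1/4$ in one of them. Apply this to the test that selects the model whose target is nearer to $\widehat S$. The claim follows with $c=\eta/2$.
\end{proof}

\subsection{Estimators that observe derivatives (Proposition \ref{prop:deriv})}

\begin{proof}
In the same construction, take $\phi_\theta(u)=\eta\psi(\theta)\mathbf 1\{u<1/(4n)\}$ for $u<1/2$. The two targets differ by
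\[
\eta\sum_t\Gamma_t(1/(4n))\ge\frac\eta4\sum_t\Gamma_t(1/n).
\]
In either model, a call lands within $1/(4n)$ of an endpoint with probability $1/(2n)$. Elsewhere the two densities, and hence the revealed functions, are identical. The transcripts can therefore be coupled to agree with probability at least $1/2$. We conclude as before.
\end{proof}

\section{Proofs for the shift estimators}

\subsection{Pareto weights (Proposition \ref{prop:shift})}

\begin{proof}
Constants may now depend on $\nu$. Take $\mathcal X=(0,1)$ with Lebesgue measure and $g_1(x)=sx^{s-1}$. Put $\tau_n=C_2n^{-rs}$, where $r=1/(k+2)$ and $C_2$ is a large constant.

\emph{The case $\tau\ge\tau_n$.} Use $f_\theta(x,x')=1+\eta\chi(\theta)\operatorname{sign}(1/2-x')$, where $\chi=\sin$ if $k=1$ and $\chi=\cos-1$ if $k=2$. Choose $\eta\le1/4$ small enough for \textbf{A1}. The likelihood is $1+\kappa\chi(\theta)$, with $\kappa=\eta(2^{1-s}-1)>0$. The targets are $\kappa$ for $k=1$ and $-\kappa$ for $k=2$. The limits of $S^{(k)}_{n,\tau}$ as $n\to\infty$ are, respectively,
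\[
\kappa e^{-\tau^2/2}\qquad\text{and}\qquad
-\frac{\kappa e^{-\tau^2/2}}{1-\kappa+\kappa e^{-\tau^2/2}} .
\]
Each differs from its target by at least $c\min(1,\tau^2)$, which is at least $c\tau_n^2$ for large $n$.

For $j=0,1,2$, we have $\PP(|g_1(X^i)Z_i^j|>w)\le Cw^{-\nu}$ uniformly in $\tau$, because $f\le2$. Truncation at $n^{1/\nu}$ shows that the three sample averages have mean absolute error at most $Cn^{-s}$. Their means are bounded, and the mean for $j=0$ is at least $1/2$. So, for large $n$ and with probability at least $1/2$, the estimator lies within
\[
Cn^{-s}\tau^{-k}\le CC_2^{-k-2}\tau_n^2
\]
of its limit. Taking $C_2$ large settles this case.

\emph{The case $\tau<\tau_n$.} Use $f\equiv1$. The target is zero, and the weights are independent of the $Z_i$. The sum of the $g_1(X^i)$ is equivalent to $n$, and their maximum has order $n^{1/\nu}$ in probability. Hence, for large $n$, the largest weight $\omega_*$ lies in $[cn^{-s},1/2]$ with probability at least $3/4$.

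Condition on the weights and on all the $Z_i$ except the one attached to $\omega_*$. Then $\tau^kS^{(k)}_{n,\tau}$ is a polynomial of degree $k$ in a standard normal variable. Its leading coefficient is $\omega_*$ if $k=1$ and $\omega_*(1-\omega_*)$ if $k=2$. A monic polynomial of degree $k\le2$ has modulus at most $z$ on a set of length at most $4z^{1/k}$. Thus, with probability at least $1/2$,
\[
|S^{(k)}_{n,\tau}|\ge cn^{-s}\tau_n^{-k}=cC_2^{-k}n^{-2rs}.\qedhere
\]
\end{proof}

\subsection{Worst-case variance (Proposition \ref{prop:conj})}

\begin{proof}
The upper bound follows from $|\sum_i\omega_iZ_i|\le\max_i|Z_i|$. For the lower bound, let the likelihood equal one and put
\[
z(\theta)=1-\Bigl(\frac{1+\theta^2}{2+\theta^2}\Bigr)^m\in(0,1).
\]
Let the likelihood estimate equal $1-z(\theta)$ with probability $\upsilon/(\upsilon+z(\theta)^2)$, and $1+\upsilon/z(\theta)$ otherwise. It is positive, with mean one and variance $\upsilon$ at every $\theta$. By symmetry, $S^{(1)}_{n,\tau}$ has mean zero.

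As $\upsilon\to\infty$, all $n$ estimates take the first value with probability tending to one. If we then let $m\to\infty$, the weights concentrate on the index with the largest $|Z_i|$. By dominated convergence, the variance tends to $\tau^{-2}\E\max_iZ_i^2$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Ab} I. S. Abramson. On bandwidth variation in kernel estimates: a square root law. \emph{Ann. Statist.} 10, 1982.
\bibitem{ALT} A. Akhavan, S. Louati and A. B. Tsybakov. Gradient-free stochastic optimization of derivatives under strong convexity. arXiv:2607.07249.
\bibitem{AZ} R. Atar and O. Zeitouni. Exponential stability for nonlinear filtering. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 33, 1997.
\bibitem{Bi} G. Birkhoff. Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.} 85, 1957.
\bibitem{BL} S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \emph{Mem. Amer. Math. Soc.} 261, 2019.
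\bibitem{CDG} F. C\'erou, P. Del Moral and A. Guyader. A nonasymptotic theorem for unnormalized Feynman--Kac particle models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 47, 2011.
\bibitem{CD} S. Chatterjee and P. Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28, 2018.
\bibitem{DJR} A. Doucet, P. E. Jacob and S. Rubenthaler. Derivative-free estimation of the score vector and observed information matrix with application to state-space models. arXiv:1304.5768.
\bibitem{ElB} T. El Bakkali, E. M. Chayti, Q. Zhang, I. Rahali and O. Saadi. Stochastic zeroth-order optimization under heavy-tailed noise. arXiv:2605.17394.
\bibitem{Gi} M. B. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56, 2008.
\bibitem{GH} M. B. Giles and A.-L. Haji-Ali. Subsampling and other considerations for efficient risk estimation in large portfolios. \emph{J. Comput. Finance}, 2022.
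\bibitem{I08} E. L. Ionides. Truncated importance sampling. \emph{J. Comput. Graph. Statist.} 17, 2008.
\bibitem{I11} E. L. Ionides, A. Bhadra, Y. Atchad\'e and A. A. King. Iterated filtering. \emph{Ann. Statist.} 39, 2011.
\bibitem{I06} E. L. Ionides, C. Bret\'o and A. A. King. Inference for nonlinear dynamical systems. \emph{Proc. Natl. Acad. Sci. USA} 103, 2006.
\bibitem{LLZ} H. Lam, H. Li and X. Zhang. Minimax efficient finite-difference stochastic gradient estimators using black-box function evaluations. arXiv:2007.04443.
\bibitem{Ol} J. Olsson, O. Capp\'e, R. Douc and E. Moulines. Sequential Monte Carlo smoothing with application to parameter estimation in nonlinear state space models. \emph{Bernoulli} 14, 2008.
\bibitem{Or} P. Orenstein. Robust importance sampling with adaptive winsorization. \emph{Bernoulli} 28, 2022.
\bibitem{PT} B. T. Polyak and A. B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. \emph{Probl. Inf. Transm.} 26, 1990.
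\bibitem{RG} C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} 63, 2015.
\bibitem{Tan} K. Tan, A. J. Abkemeier, K. He, G. Hooker and E. L. Ionides. Automatic differentiation for inference on partially observed Markov process models. arXiv:2407.03085.
\bibitem{Ts} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\end{document}
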